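\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lt}{\mathcal{L}^2}

\begin{document}
\title{A Short Proof of the Auto-Regressive Approximation for Short-Memory Locally Stationary Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Zhou approximate a smooth locally stationary functional time series by a functional auto-regression of slowly growing order, provided that the normalized basis scores have a uniformly positive definite covariance matrix and polynomially decaying covariances. We give a short, self-contained proof with a smaller error bound. One weighted variance identity replaces the approximation by banded matrices and the decay theory for their inverses. As in the original proof, the decay condition is applied to the actual covariances, and local stationarity of the scores in operator norm is used to identify the kernels with the local Yule--Walker kernels. This identification holds after an initial segment of the series. Three examples show that none of these qualifications can be omitted.
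\end{abstract}

\noindent\textbf{Keywords}: auto-regressive approximation, Baxter's inequality, Combes--Thomas estimate, functional time series, local stationarity.

\section{Introduction}\label{intro}

Forecasting by auto-regressive (AR) fitting rests on the premise that the remote past adds little to the best linear predictor. For stationary scalar series this premise was quantified by Baxter \cite{Baxter}. Ding and Zhou \cite{DZ} established it for non-stationary scalar series. Cui and Zhou \cite[Theorem 1]{CZ} extended it to locally stationary series of curves and built a forecasting theory on the result. With $n$ curves, $p$ basis functions, AR order $b$, covariance decay exponent $\tau>1$ and smoothness $d_1$, their approximation error is
\begin{equation}\label{czrate}
\bigO_\PP\left(p^{1/2}b^{-\tau+2}(\log b)^{\tau-1}+\frac{p^{1/2}b^3}{n}+p^{-d_1}\right).
\end{equation}

The purpose of this paper is to give a simpler proof of that theorem. The difficulty is to show that the prediction coefficients decay with the lag, uniformly in the growing dimension $p$. In \cite{CZ} the covariance matrix is replaced by a banded one, with a bandwidth tuned to each lag, and the inverse is controlled by the theorem of Demko, Moss and Smith \cite{DMS}. Two convolution estimates and a perturbation theorem for linear systems then lead to the predictor of order $b$. A further comparison leads to its smooth version, and positive definiteness is analysed through the local spectral density.

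Our argument does not estimate the entries of any inverse. Let $\bm\Sigma$ be the covariance matrix of the present and past scores, and let $\bm c$ hold the coefficients of a prediction error. That error is uncorrelated with the past, so $\bm\Sigma\bm c$ is supported at lag zero. Hence
\[
\bm c^\top\bm W^2\bm\Sigma\bm c=\bm c^\top\bm\Sigma\bm c
\]
for every diagonal weight $\bm W$ that equals one at lag zero. The right side is a bounded variance. If the weight grows slowly, the left side is at least a constant times $\|\bm W\bm c\|^2$. This proves the decay. A second use of the same orthogonality compares the best predictor directly with the smooth one. Under the conditions of Section \ref{sec2} (smoothness, decay of the actual score covariances and uniform positive definiteness), the resulting error in $\Lt$ norm has order
\[
b^{-s}+b^2/n+p^{-d_1-1/2}\qquad\text{for any fixed }0\le s<\tau-1.
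\]
This implies \eqref{czrate}. It can tend to zero for every $\tau>1$, whereas \eqref{czrate} requires $\tau>2$.

The proof in \cite{CZ} uses two covariance bounds that do not follow from the letter of its hypotheses. We state them as Assumption \ref{a_decay} and condition \eqref{ls}. Without the first, the theorem is false. We need the second only to identify the kernels.

Both of our tools have classical origins. Conjugation of an operator by a weight is the method of Combes and Thomas \cite{CT}, and its quadratic form version is associated with Agmon \cite{Agmon}. The comparison step is the orthogonality argument behind the lemmas of C\'ea and Strang in finite element analysis \cite{Ciarlet}. The reduction to normalized scores and the Yule--Walker kernels come from \cite{CZ}. Our contribution is to apply these tools to the prediction error, where they suffice for the whole theorem.

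Among related works, Krampe and Subba Rao \cite{KS} transfer decay from a multivariate non-stationary covariance operator to its inverse and deduce a Baxter-type bound. Cui, Dette and Zhou \cite{CDZ} treat stationary functional series and obtain the first term of \eqref{czrate}. Ding, Qian and Wang \cite{DQW} treat fixed dimension and geometric dependence. Longer arguments give finer information on the coefficients than we need. The scalar bound \cite[(2.9)]{DZ} reaches the exponent $\tau-1$ up to logarithms, and Jaffard's theorem \cite{Jaffard} and its operator-valued version \cite{KB} preserve the exponent $\tau$ under inversion. None of these results is used below.

Section \ref{sec2} contains the assumptions and the theorem, and Section \ref{sec3} states the two estimates behind it. Appendix \ref{appA} gives the examples and Appendix \ref{appB} gives all proofs.

\section{AR approximation of locally stationary functional time series}\label{sec2}

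We write $|\cdot|_{\Lt}$ for the norm of $\Lt([0,1])$ and $\|Z\|_2=(\EE Z^2)^{1/2}$ for a random variable $Z$. Euclidean and operator norms are written $\|\cdot\|$, and $\succeq$ is the positive semi-definite order. As in \cite{CZ}, $\mathcal C^d$ consists of the functions on $[0,1]$ with $d$ continuous derivatives, the last being absolutely continuous. Our results also hold with the usual meaning of $\mathcal C^d$. Constants $C$ depend only on the fixed numbers $K,\kappa,\tau,s,d_1$ introduced below.

\subsection{Local stationarity and basis scores}

Let $Y_i=Y_{i,n}$, $1\le i\le n$, be centered random functions with $\EE|Y_i|_{\Lt}^2<\infty$.

\begin{definition}[{\cite[Definition 1]{CZ}}]\label{def}
The series is locally stationary if, uniformly in $i,j,u,v$,
\[
\Cov(Y_i(u),Y_j(v))=\gamma(i/n,u,v,i-j)+\bigO\big((|i-j|+1)/n\big).
\]
Here $\gamma$ is a fixed function, Lipschitz in its first argument, and each $\gamma(t,\cdot,\cdot,\cdot)$, $t\in[0,1]$, is the autocovariance of a stationary functional series.
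\end{definition}

We assume local stationarity throughout. Fix an orthonormal basis $\{\alpha_k\}$ of $\Lt([0,1])$ and write
\begin{equation}\label{expansion}
Y_i(u)=\sum_{k\ge1}r_{i,k}\alpha_k(u),\qquad
f_k^2=\int_{[0,1]^3}\gamma(t,u,v,0)\alpha_k(u)\alpha_k(v)\dee u\dee v\dee t,
\end{equation}
where $f_k>0$. Let $p=p(n)\to\infty$. The normalized scores are $x_{i,k}=r_{i,k}/f_k$, and $\bm x_i=(x_{i,1},\dots,x_{i,p})^\top$. Their local autocovariance $\bm\Gamma(t,h)$ is the $p\times p$ matrix with entries
\[
\frac1{f_kf_l}\int_{[0,1]^2}\gamma(t,u,v,h)\alpha_k(u)\alpha_l(v)\dee u\dee v.
\]
Best linear prediction from the entire past defines matrices $\bm\Phi_{i,j}$ and errors $\bm\epsilon_i$ by
\[
\bm x_i=\sum_{j=1}^{i-1}\bm\Phi_{i,j}\bm x_{i-j}+\bm\epsilon_i,\qquad
\Cov(\bm x_m,\bm\epsilon_i)=\bm0\quad(m<i).
\]
Put $\bm\alpha_f(u)=(f_1\alpha_1(u),\dots,f_p\alpha_p(u))^\top$ and $\varepsilon_i(u)=\bm\alpha_f(u)^\top\bm\epsilon_i$. Since $\bm\epsilon_m$ is linear in $\bm x_1,\dots,\bm x_m$, the errors are centered and mutually uncorrelated. Thus $\{\varepsilon_i\}$ is a functional white noise, with possibly time-varying variance.

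\subsection{The approximation theorem}

The following conditions are imposed for all large $n$, with constants $K,\kappa>0$ that do not depend on $n$.

\begin{assumption}\label{a_u}
For some $d_1>0$, we have $\|r_{i,k}\|_2\le Kk^{-d_1-1}$ for all $i,k$.
\end{assumption}

\begin{assumption}\label{a_t}
For some integer $d_2\ge1$, the entries of $\bm\Gamma(\cdot,h)$ lie in $\mathcal C^{d_2}$, and $\|\partial_t\bm\Gamma(t,h)\|\le K$ for all $t,h$.
\end{assumption}

\begin{assumption}\label{a_decay}
For some $\tau>1$, we have $\|\Cov(\bm x_i,\bm x_j)\|\le K(1+|i-j|)^{-\tau}$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{a_pd}
The covariance matrix of $(\bm x_1^\top,\dots,\bm x_n^\top)^\top$ is $\succeq\kappa\bm I$.
\end{assumption}

These are Assumptions 2--5 of \cite{CZ} and the derivative bound in its Theorem 1, in the form in which that paper uses them. Two differ from the printed wording. Assumption \ref{a_u} is written there with $\bigO_\PP$. It is used in mean square in the proof of \cite[Theorem 2]{CZ} and is stated in mean square in \cite{CDZ}. Assumption \ref{a_decay} is written there for $\bm\Gamma(t,h)$, but the proofs of Proposition 2 and supplementary Lemma 6 of \cite{CZ} apply it to $\Cov(\bm x_i,\bm x_j)$. Example \ref{ex1} shows that decay of $\bm\Gamma$ alone is not enough.

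Let $2\le b<n$, and let $\bm T(t)$ be the block matrix $(\bm\Gamma(t,k-j))_{j,k=0}^b$.

\begin{lemma}\label{lem}
Under Assumptions \ref{a_t} and \ref{a_pd}, $\bm T(t)\succeq\kappa\bm I$ for all $t\in[0,1]$. The local Yule--Walker equations
\begin{equation}\label{yw}
\sum_{k=1}^b\bm\Gamma(t,k-j)\bm\Phi_k(t)^\top=\bm\Gamma(t,-j),\qquad1\le j\le b,
\end{equation}
have a unique solution, and its entries lie in $\mathcal C^{d_2}$.
\end{lemma}

To matrix functions $\bm A_j(t)=(A_{j,kl}(t))_{k,l=1}^p$, $1\le j\le b$, we associate the kernels
\begin{equation}\label{kernel}
\psi_j(t,u,v)=\sum_{k,l=1}^p\frac{f_k}{f_l}A_{j,kl}(t)\alpha_k(u)\alpha_l(v).
\end{equation}
The choice $\bm A_j=\bm\Phi_j$ gives the \emph{Yule--Walker kernels}. Their use requires local stationarity of the normalized scores in operator norm:
\begin{equation}\label{ls}
\|\Cov(\bm x_i,\bm x_j)-\bm\Gamma(i/n,i-j)\|\le K(|i-j|+1)/n\qquad\text{for all }i,j.
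\end{equation}
We use \eqref{ls} only to show that the covariance matrix of $b+1$ consecutive score vectors is within $Cb^2/n$ of $\bm T(i/n)$. The proof of \cite[Proposition 3]{CZ} relies on the same estimate. It does not follow from Definition \ref{def}, because the scores are divided by $f_k\to0$; see Example \ref{ex2}.

\begin{theorem}\label{main}
Let $\{Y_i\}$ be locally stationary and satisfy Assumptions \ref{a_u}--\ref{a_pd}. Fix $0\le s<\tau-1$. There are kernels \eqref{kernel} with coefficients in $\mathcal C^{d_2}$ such that, for all $2\le i\le n$,
\begin{equation}\label{far}
Y_i(u)=\sum_{j=1}^{\min\{i-1,b\}}\int_0^1\psi_j(i/n,u,v)Y_{i-j}(v)\dee v+\varepsilon_i(u)+R_i(u),
\end{equation}
where
\[
\big(\EE|R_i|_{\Lt}^2\big)^{1/2}\le C\theta_n,\qquad
\theta_n=b^{-s}+\frac{b^2}{n}+p^{-d_1-1/2}.
\]
If \eqref{ls} also holds, the kernels can be taken equal to the Yule--Walker kernels for all $t\ge(b+1)/n$.
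\end{theorem}

As in \cite[Theorem 1]{CZ}, the kernels depend on $n$, and no bound on their derivatives uniform in $n$ is asserted. The last sentence of the theorem is therefore the part that matters for estimation. Its restriction on $t$ cannot be dropped, since the Yule--Walker kernels can fail at $i=2$ (Example \ref{ex3}).

The statement in \cite{CZ} does not name a norm for the remainder, so we recover it in both the integrated and the uniform sense.

\begin{corollary}[{\cite[Theorem 1]{CZ}}]\label{cor}
In the setting of Theorem \ref{main}, $|R_i|_{\Lt}$ has the order \eqref{czrate} for $2\le i\le n$. So does $\sup_{u\in U}|R_i(u)|$, for any set $U\subset[0,1]$ on which the expansion \eqref{expansion} holds pointwise and $\sum_{k\le m}\alpha_k(u)^2\le Km$ for all $m$.
\end{corollary}

The last inequality holds on all of $[0,1]$ for uniformly bounded bases and for periodized Daubechies wavelets.

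\begin{remark}\label{rem}
Suppose that the bound in Assumption \ref{a_decay} is $K\rho^{|i-j|}$ with $0<\rho<1$. The same proof, with the weight $w_j=e^{\delta j}$ for a small $\delta=\delta(K,\kappa,\rho)>0$, replaces $b^{-s}$ by $e^{-\delta b}$. For $b=\lceil\delta^{-1}\log n\rceil$ the $\Lt$ error has order $(\log n)^2/n+p^{-d_1-1/2}$, which recovers \cite[Remark 1]{CZ}.
\end{remark}

\section{Vector AR approximation of the scores}\label{sec3}

Theorem \ref{main} follows from two estimates. Both concern a single linear combination of the scores, and this keeps the dimension out of the constants. The first bounds the contribution of the remote past.

\begin{proposition}\label{p1}
Let Assumptions \ref{a_decay} and \ref{a_pd} hold and let $0\le s<\tau-1$. For $2\le i\le n$ and every unit vector $\bm a\in\mathbb R^p$,
\[
\sum_{j=1}^{i-1}(1+j)^{2s}\|\bm\Phi_{i,j}^\top\bm a\|^2\le C,\qquad
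\Big\|\sum_{b<j<i}\bm a^\top\bm\Phi_{i,j}\bm x_{i-j}\Big\|_2\le Cb^{-s}.
\]
\end{proposition}

The second passes in one step from the best predictor to the smooth predictor of order $b$.

\begin{proposition}\label{p2}
Let Assumptions \ref{a_t}--\ref{a_pd} and \eqref{ls} hold and let $0\le s<\tau-1$. For $b<i\le n$ and every unit vector $\bm a\in\mathbb R^p$,
\[
\Big\|\bm a^\top\Big(\bm x_i-\sum_{j=1}^b\bm\Phi_j(i/n)\bm x_{i-j}-\bm\epsilon_i\Big)\Big\|_2\le C\Big(b^{-s}+\frac{b^2}{n}\Big).
\]
\end{proposition}

\appendix

\section{Examples on the role of the conditions}\label{appA}

These examples are not used in the proofs. In each of them $Y_i=\sum_k2^{-k}x_{i,k}\alpha_k$, where $\{\alpha_k\}$ is the trigonometric basis with $\alpha_1=1$ and the $x_{i,k}$ are jointly Gaussian with mean zero and variance one. The curves are almost surely smooth, $f_k=2^{-k}$, and Assumption \ref{a_u} holds. We take $\tau=4$ and $p=b=\lfloor n^{1/10}\rfloor$, so that the rate in \eqref{czrate} tends to zero.

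\begin{example}[Decay of $\bm\Gamma$ is not enough]\label{ex1}
Let all scores be uncorrelated, except that $\Cov(x_{n,1},x_{1,1})=1/2$. Definition \ref{def} allows an error of order one at lag $n-1$, so it holds with $\bm\Gamma(t,0)=\bm I$ and $\bm\Gamma(t,h)=\bm0$ for $h\ne0$. All printed hypotheses of \cite[Theorem 1]{CZ} hold, with $\kappa=1/2$, and so does \eqref{ls}. However, $\epsilon_{n,1}=x_{n,1}-x_{1,1}/2$. Whatever the kernels, $R_n$ is $x_{1,1}/4$ plus a centered Gaussian function independent of $x_{1,1}$. It does not tend to zero in probability, either in $\Lt$ or at any point.
\end{example}

\begin{example}[The Yule--Walker kernels need more than Definition \ref{def}]\label{ex2}
Let the only correlated pair be given by $\Cov(x_{n,1},x_{n-1,p})=1/2$. It contributes $\bigO(2^{-p})=\bigO(1/n)$ to the covariances of the curves. Hence Definition \ref{def} and Assumptions \ref{a_u}--\ref{a_pd} hold, with the same $\bm\Gamma$ as in Example \ref{ex1}. The Yule--Walker kernels vanish, and with them $\int_0^1R_n(u)\dee u=x_{n-1,p}/4$.
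\end{example}

\begin{example}[The initial segment]\label{ex3}
Let the sequences $\{x_{i,k}\}_i$ be independent copies of the stationary process $\xi_i=\xi_{i-1}/2+\xi_{i-2}/4+\eta_i$, with i.i.d.\ Gaussian $\eta_i$ scaled so that $\Var(\xi_i)=1$. All our conditions hold, including \eqref{ls}. The lag-one correlation is $2/3$, so $\bm\Phi_{2,1}=\frac23\bm I$, whereas $\bm\Phi_1(t)=\frac12\bm I$. The unmodified Yule--Walker kernels give $\int_0^1R_2(u)\dee u=x_{1,1}/12$.
\end{example}

\section{Technical proofs}\label{appB}

\subsection{Proofs for Section \ref{sec2}}

\noindent\textbf{Proof of Lemma \ref{lem}}.
Keep $p,b,t$ fixed. Let a second sample size $N$ tend to infinity, and choose $b<m\le N$ with $m/N\to t$. Consider the covariance matrix of the first $p$ normalized scores of $Y_{m,N},\dots,Y_{m-b,N}$. Since $p(N)\ge p$ eventually, this matrix is $\succeq\kappa\bm I$ by Assumption \ref{a_pd}. It converges entrywise to $\bm T(t)$ by Definition \ref{def}, so $\bm T(t)\succeq\kappa\bm I$.

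The matrix of the system \eqref{yw} is a principal submatrix of $\bm T(t)$ and is therefore invertible. Smoothness follows from Cramer's rule, since $\mathcal C^{d_2}$ is closed under sums, products and division by a nowhere vanishing member. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}.
Put $i_0=b$ when \eqref{ls} is assumed, and $i_0=n$ otherwise. Take an infinitely differentiable function $\chi$ that vanishes outside $(-1,1)$ and has $\chi(0)=1$. Use the kernels \eqref{kernel} with
\[
\bm A_j(t)=\bm\Phi_j(t)+\sum_{j<m\le i_0}\chi(nt-m)\{\bm\Phi_{m,j}-\bm\Phi_j(m/n)\}.
\]
The entries of $\bm A_j$ lie in $\mathcal C^{d_2}$. Moreover $\bm A_j(i/n)=\bm\Phi_{i,j}$ for $j<i\le i_0$, and $\bm A_j(t)=\bm\Phi_j(t)$ for $t\ge(i_0+1)/n$. Let
\[
\bm\Delta_i=\bm x_i-\sum_{j=1}^{\min\{i-1,b\}}\bm A_j(i/n)\bm x_{i-j}-\bm\epsilon_i.
\]
Proposition \ref{p1} for $i\le i_0$ and Proposition \ref{p2} for $i>i_0$ give
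\begin{equation}\label{delta}
\|\bm a^\top\bm\Delta_i\|_2\le C\|\bm a\|\,(b^{-s}+b^2/n)\qquad\text{for all }\bm a\in\mathbb R^p.
\end{equation}
By orthonormality, the $j$th integral in \eqref{far} equals $\bm\alpha_f(u)^\top\bm A_j(i/n)\bm x_{i-j}$. Therefore
\begin{equation}\label{remainder}
R_i=\sum_{k\le p}f_k\Delta_{i,k}\alpha_k+\sum_{k>p}r_{i,k}\alpha_k.
\end{equation}
Assumptions \ref{a_u} and \ref{a_pd} give $\kappa\sum_{k\le p}f_k^2\le\sum_{k\le p}\EE r_{i,k}^2\le C$. By Parseval's identity, \eqref{delta} and Assumption \ref{a_u},
\[
\EE|R_i|_{\Lt}^2=\sum_{k\le p}f_k^2\,\EE\Delta_{i,k}^2+\sum_{k>p}\EE r_{i,k}^2
\le C(b^{-s}+b^2/n)^2+Cp^{-2d_1-1}.\tag*{$\square$}
\]

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}}.
The kernels above do not depend on $s$. For $s=\max\{\tau-2,0\}$,
\[
\theta_n\le p^{1/2}\theta_n\le p^{1/2}b^{-\tau+2}+p^{1/2}b^2/n+p^{-d_1},
\]
so the first claim follows from Markov's inequality. For the second, split \eqref{remainder} into the ranges $k\le p$ and $2^lp<k\le2^{l+1}p$, $l\ge0$, and apply the Cauchy--Schwarz inequality on each. This bounds $\sup_U|R_i|$ by a random variable with mean at most
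\[
Cp^{1/2}\theta_n+C\sum_{l\ge0}(2^lp)^{1/2}(2^lp)^{-d_1-1/2}\le Cp^{1/2}\theta_n.\tag*{$\square$}
\]

\subsection{Proofs for Section \ref{sec3}}

A block matrix is the sum of its block diagonals, and the norm of one block diagonal is the largest norm of its blocks. Hence
\begin{equation}\label{schur}
\|\bm B_{jk}\|\le\beta_{j-k}\ \text{ for all }j,k\quad\Longrightarrow\quad\|\bm B\|\le\sum_h\beta_h.
\end{equation}
Fix $i$ and a unit vector $\bm a$, and let $\bm\Sigma=(\Cov(\bm x_{i-j},\bm x_{i-k}))_{j,k=0}^{i-1}$. Then $\bm\Sigma\succeq\kappa\bm I$ by Assumption \ref{a_pd}, and $\|\bm\Sigma\|\le C$ by Assumption \ref{a_decay} and \eqref{schur}. For a column vector $\bm z$ with blocks $\bm z_0,\dots,\bm z_{i-1}\in\mathbb R^p$, we thus have
\begin{equation}\label{var}
\Big\|\sum_j\bm z_j^\top\bm x_{i-j}\Big\|_2^2=\bm z^\top\bm\Sigma\bm z\le C\|\bm z\|^2.
\end{equation}
Define $\bm c$ by $\bm c_0=\bm a$ and $\bm c_j=-\bm\Phi_{i,j}^\top\bm a$ for $j\ge1$. Then $\sum_j\bm c_j^\top\bm x_{i-j}=\bm a^\top\bm\epsilon_i$, which is uncorrelated with the past and has variance at most $\Var(\bm a^\top\bm x_i)$. In matrix form,
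\begin{equation}\label{orth}
(\bm\Sigma\bm c)_j=\bm0\quad(j\ge1),\qquad\bm c^\top\bm\Sigma\bm c\le K.
\end{equation}
Finally, let $\bm P$ be the coordinate projection onto the blocks with index at most $b$.

\medskip
\noindent\textbf{Proof of Proposition \ref{p1}}.
For $0<\delta\le1$, let $w_j=(1+\delta j)^s$ and $\bm W=\operatorname{diag}(w_j\bm I_p)_{j=0}^{i-1}$. Both $w_j/w_k$ and its reciprocal are at most $w_{|j-k|}$, so $|w_j/w_k-1|\le w_{|j-k|}-1$. By \eqref{schur},
\[
\|\bm W\bm\Sigma\bm W^{-1}-\bm\Sigma\|\le K\sum_{h\in\mathbb Z}\frac{(1+\delta|h|)^s-1}{(1+|h|)^\tau}.
\]
Since $s<\tau-1$, the right side tends to zero as $\delta\to0$, by dominated convergence. Fix $\delta=\delta(K,\kappa,\tau,s)$ so that it is at most $\kappa/2$. Using $w_0=1$ and \eqref{orth}, we obtain
\[
\frac\kappa2\|\bm W\bm c\|^2\le(\bm W\bm c)^\top(\bm W\bm\Sigma\bm W^{-1})(\bm W\bm c)
=\bm c^\top\bm W^2\bm\Sigma\bm c=\bm c^\top\bm\Sigma\bm c\le K.
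\]
As $w_j\ge\delta^s(1+j)^s$, this proves the first claim. In particular,
\begin{equation}\label{tail}
\|\bm c\|\le C,\qquad\|\bm c-\bm P\bm c\|\le Cb^{-s}.
\end{equation}
The second claim follows from \eqref{var} with $\bm z=\bm c-\bm P\bm c$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{p2}}.
Let $\bm g_0=\bm a$ and $\bm g_j=-\bm\Phi_j(i/n)^\top\bm a$ for $1\le j\le b$. Pad $\bm g$ and $\bm T=\bm T(i/n)$ with zeros to the size of $\bm\Sigma$. For $j,k\le b$, condition \eqref{ls} and Assumption \ref{a_t} give
\[
\|\bm\Sigma_{jk}-\bm T_{jk}\|\le K(|j-k|+1)/n+Kj/n\le K(2b+1)/n.
\]
Hence $\|\bm P\bm\Sigma\bm P-\bm T\|\le Cb^2/n$ by \eqref{schur}.

The vector $\bm z=\bm g-\bm P\bm c$ is supported on the blocks $1,\dots,b$. Thus $\bm z^\top\bm T\bm g=0$ by \eqref{yw}, and $\bm z^\top\bm\Sigma\bm c=0$ by \eqref{orth}. With Lemma \ref{lem}, these identities yield
\[
\kappa\|\bm z\|^2\le\bm z^\top\bm T\bm z=\bm z^\top(\bm\Sigma-\bm T)\bm c
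=\bm z^\top(\bm P\bm\Sigma\bm P-\bm T)\bm c+\bm z^\top\bm\Sigma(\bm c-\bm P\bm c).
\]
By the Cauchy--Schwarz inequality and \eqref{tail},
\[
\|\bm g-\bm c\|\le\|\bm z\|+\|\bm c-\bm P\bm c\|\le C(b^2/n+b^{-s}).
\]
The random variable in the proposition is $\sum_j(\bm g_j-\bm c_j)^\top\bm x_{i-j}$, so \eqref{var} completes the proof. \hfill$\square$

\end{document}
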